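\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sep}{sep}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lbin}{L_{\mathrm{bin}}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\theoremstyle{remark}
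\newtheorem{remark}[definition]{Remark}

\title{The Price of the Rank Condition: Word Lengths of Rank-Preserving Inputs for the Pseudoinverse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boche, Fono and Kutyniok showed that a Turing machine can compute the pseudoinverse of a matrix from rational approximations that all have the rank of the matrix itself. We ask how long such approximations must be. Consider real or complex $m\times n$ matrices of rank $p$, where $1\le p<r=\min\{m,n\}$, stored entry by entry. We prove that in every number format fixed in advance, almost every such matrix requires at least $\big(1+(1-\frac1p)(1-\frac pr)\big)N-O(\log N)$ bits per real component for an approximation of equal rank with error $2^{-N}$. The factor exceeds one for $p\ge2$ and approaches two for $1\ll p\ll r$. For $p=1$ it is attained by a logarithmic format. In binary arithmetic, almost every matrix within range requires exactly $(2-\frac pr)N+O(\log N)$ bits, no format with small sumsets has a lower almost-everywhere factor, and the worst-case factor is two. For computable formats, the almost-everywhere bounds also hold on a dense set of computable matrices. The same word lengths are needed for a bounded stored matrix to have a pseudoinverse that is correct to $N$ bits.
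\end{abstract}

\section{Introduction}

The pseudoinverse \cite{Penrose} is the standard tool for least squares problems whose matrix does not have full rank. At precisely these matrices it is discontinuous: if $A_k\to A$, then $A_k^\dagger\to A^\dagger$ holds only if $A_k$ eventually has the rank of $A$ \cite{Stewart}. Boche, Fono and Kutyniok \cite{BFK} studied the consequences for digital hardware. They proved that no Turing machine approximates the pseudoinverse of all matrices with a finite error bound. They also gave a condition under which the computation succeeds: every member of the rational sequence representing the input has the same rank as the input \cite[Theorem 11]{BFK}. We call such representations \emph{rank-preserving}. The role of the rank as side information for solving linear systems had been analyzed by Ziegler and Brattka \cite{ZB} and by Ziegler \cite{Ziegler}.

The rank condition shifts the difficulty to whoever writes down the input. For a matrix of full rank it costs nothing, since rounding each entry keeps the rank. For a rank-deficient matrix, rounding typically raises the rank. The obvious repair is to factor the matrix, round the factors, and multiply them exactly. This produces entries with $2N$ digits, of which only $N$ are correct.

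Whether these extra digits are needed is a question of intrinsic Diophantine approximation, in which the approximating points must lie on the same variety as the target. This subject has been developed for rational points on manifolds \cite{FKMS} and for rational subspaces \cite{Schmidt,Saxce}. A related problem for low-rank integer matrices under congruence constraints is treated in \cite{Lifts}. A computer, however, is free to encode numbers in any way, so a lower bound should hold for entries from an arbitrary finite set. Matrices of given rank have been counted for integer entries by Katznelson \cite{Katznelson} and for polynomial entries by Mohammadi, Ostafe and Shparlinski \cite{MOS}. For entries from an arbitrary set of reals, Shkredov and Shparlinski \cite{SS} bounded the number of singular matrices. Such counts yield lower bounds on the word length, and we compare them with ours in Remark \ref{rm:counting}.

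We therefore ask how much of the doubling can be avoided by better rounding, or by a better number format.

\subsection{Problem Statement}

Let $\K\in\{\R,\C\}$, and fix $m,n$ and a rank $p$ with
\begin{equation*}
    1\le p<r:=\min\{m,n\}.
\end{equation*}
Denote by $\cR$ the manifold of matrices in $\K^{m\times n}$ of rank $p$. Given $A\in\cR$ and an accuracy $2^{-N}$, we look for a matrix $B$ whose entries are stored with as few bits as possible, subject to one of two requirements:
\begin{enumerate}[label=\Roman*.]
    \item $B$ has rank $p$ and is within $2^{-N}$ of $A$.
    \item $B$ is within distance one of $A$, and $B^\dagger$ is within $2^{-N}$ of $A^\dagger$.
\end{enumerate}
The first describes the members of a rank-preserving representation. The second asks only that an exact algorithm, applied to the stored matrix, returns $N$ correct bits. The dimensions are fixed and $N$ tends to infinity. Our answers involve the two constants
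\begin{equation*}
    \alpha:=1+\Big(1-\frac1p\Big)\Big(1-\frac pr\Big)
    \qquad\text{and}\qquad
    \beta:=1+\Big(1-\frac pr\Big)=2-\frac pr .
\end{equation*}

\subsection{Contributions}

\begin{itemize}
    \item In every number format, almost every $A\in\cR$ requires word length at least $\alpha N-O(\log N)$ (Theorem \ref{thm:lower}). Thus, for $2\le p<r$, the rank condition of \cite{BFK} cannot in general be met with $(1+o(1))N$ bits, however the entries are encoded. For formats with small sumsets, the factor improves to $\beta$. If the format is computable, the bounds also hold on a dense set of computable matrices, which are the admissible inputs in \cite{BFK}.
    \item Binary arithmetic attains the factor $\beta$ for almost every matrix within range (Theorem \ref{thm:binary}). Rounding the factors is therefore wasteful for typical matrices, although it is optimal in binary for an explicit computable one (Proposition \ref{prop:worst}).
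    \item Rank one is a true exception. There, a logarithmic format attains $\alpha=1$ (Proposition \ref{prop:log}).
    \item Requirements I and II lead to the same word lengths, up to a bounded shift of $N$ (Corollary \ref{cor:pinv}).
\end{itemize}

For example, a typical $100\times100$ matrix of rank $10$ needs about $1.9N$ bits in binary, and no format brings the factor below $1.81$. In general, a change of format saves at most the fraction $1/p$ of the binary overhead $(\beta-1)N$. For $p\ge2$ we do not determine whether any such saving is possible.

\subsection{Outline}
Section \ref{sec:formats} defines number formats and word lengths. Section \ref{sec:results} states and discusses the results. All proofs are in the Appendix.

\section{Number Formats}\label{sec:formats}

As in \cite{BFK}, a \emph{representation} of a matrix is a computable sequence of matrices with rational real and imaginary parts that converges to it with a computable error bound. A matrix is \emph{computable} if it has a representation. To measure the members of a representation, we have to say which numbers fit into a word of a given length.

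Put $d=1$, $\cO=\Z$ if $\K=\R$, and $d=2$, $\cO=\Z[i]$ if $\K=\C$. For a vector or matrix, $|\cdot|$ is the largest modulus of an entry; another norm would shift $N$ by a bounded amount. We write $\#S$ for the cardinality of $S$, and logarithms are to base two. ``Almost every'' refers to Lebesgue measure in the charts of $\cR$.

\begin{definition}
A \emph{number format} is a sequence $\cS=(S_L)_{L\in\N}$ of finite sets $S_1\subset S_2\subset\dots\subset\K$ with $\#S_L=O(2^{dL})$. It is
\begin{itemize}
    \item \emph{additive}, if $S_L+S_L-S_L=\{a+b-c: a,b,c\in S_L\}$ also has $O(2^{dL})$ elements;
    \item \emph{computable}, if $S_L\subset\Q+i\Q$ and a Turing machine outputs the list $S_L$ on input $L$.
\end{itemize}
\end{definition}

\begin{remark}
The parameter $L$ is the number of bits per real component, up to a constant. Every encoding of numbers by bit strings gives a format, by letting $S_L$ consist of the numbers with a code of length at most $dL$. This includes fractions stored as numerator and denominator. Our main example is the \emph{binary format}
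\begin{equation*}
    S_L=\{z\in2^{-L}\cO: |z|\le1\},
\end{equation*}
which is additive and computable. We use it for matrices with $|A|<1$. Near a matrix with no vanishing real component, binary floating-point numbers give the same word lengths up to a constant, since their exponents stay bounded.
\end{remark}

\begin{definition}
For a format $\cS$, a matrix $A\in\K^{m\times n}$ and $N\in\N$, let
\begin{align*}
    L_\cS(A,N)&:=\min\{L:\ \exists B\in S_L^{m\times n}\text{ with }\rank B=\rank A,\ |B-A|<2^{-N}\},\\
    L^\dagger_\cS(A,N)&:=\min\{L:\ \exists B\in S_L^{m\times n}\text{ with }|B-A|\le1,\ |B^\dagger-A^\dagger|<2^{-N}\},
\end{align*}
where $\min\emptyset=\infty$. For the binary format we write $\Lbin$ in place of $L_\cS$.
\end{definition}

The benchmark is the case of full rank. If $\rank A=r$ and $|A|<1$, then rounding each entry gives $\Lbin(A,N)\le N$ for all large $N$.

\section{Main Results}\label{sec:results}

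We begin with the lower bounds, continue with matching constructions, and then return to the pseudoinverse.

\subsection{Lower Bounds in Every Number Format}

The variety $\cR$ has fewer degrees of freedom than the space of all matrices. One might therefore expect a well-chosen set of about $2^{dN}$ numbers to suffice for rounding within $\cR$. For $p\ge2$ this is impossible.

\begin{theorem}\label{thm:lower}
Let $1\le p<r$ and let $\cS$ be a number format.
\begin{enumerate}[label=(\roman*)]
    \item For almost every $A\in\cR$ and all sufficiently large $N$,
    \begin{equation*}
        L_\cS(A,N)\ge\alpha N-5\log N .
    \end{equation*}
    \item If $\cS$ is additive, the same holds with $\beta$ in place of $\alpha$.
\end{enumerate}
If $\cS$ is computable, the respective bound also holds, for all sufficiently large $N$, for each matrix in a dense set of computable matrices in $\cR$.
\end{theorem}

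\begin{remark}
Part (i) places no restriction on how a word is decoded. For instance, let $S_L$ consist of the numbers in $\K\cap(\Q+i\Q)$ of Kolmogorov complexity at most $dL$. Then, for almost every $A\in\cR$, every rational matrix of rank $p$ within $2^{-N}$ of $A$ has an entry of complexity at least $d\alpha N-O(\log N)$. Different formats for different entries are covered by taking their union.
\end{remark}

\begin{remark}\label{rm:counting}
Let $\K=\R$ and $m=n$. Covering an open part of $\cR$ to accuracy $2^{-N}$ takes on the order of $2^{p(2n-p)N}$ matrices, so an upper bound on the number of matrices of rank $p$ gives a lower bound on the word length. For the binary format, Katznelson's count \cite{Katznelson} already gives the factor $\beta$ in this way. For an arbitrary set $S$ and $n\ge4$, Shkredov and Shparlinski \cite[Theorem 1.1]{SS} show that there are $O((\#S)^{n^2-2+2/n})$ singular matrices. For $p=n-1$ this gives the factor $1+O(n^{-2})$, whereas
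\begin{equation*}
    \alpha=1+\frac{n-2}{n(n-1)}\qquad\text{and}\qquad\beta=1+\frac1n .
\end{equation*}
In fact, no bound on the total number of matrices in terms of $\#S$ can give part (i) in this way when $p\ge2$. If $S$ is a geometric progression, choose $p$ rows freely and let the others be multiples of the first. This produces at least a constant times $(\#S)^{np+n-p}$ matrices of rank $p$ (compare \cite[Section 4.1]{SS}). Counting therefore cannot give more than $1+\frac{(p-1)(n-p)}{np+n-p}$, which is smaller than $\alpha$.
\end{remark}

The proof uses the positions of the numbers as well as their quantity. If a subspace is the row space of many different approximations, it contains many storable vectors. Some of these are close to each other and still determine the subspace, and there are few such clusters. This is the principle behind the bounds of Solymosi and Vu \cite{SV} and Solymosi and T\'oth \cite[Lemma 5]{ST} for rich flats in homogeneous point sets. We prove a version for real or complex sets that are spread out only above the scale $2^{-N}$, and apply it after freezing one column of the input. For $p=1$ and $m=n=2$, part (ii) is a metric counterpart of Solymosi's bound on multiplicative energy \cite{Solymosi}.

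\subsection{Optimal Rounding}

How close to these bounds can one get? For typical matrices, the binary format is optimal among additive formats.

\begin{theorem}\label{thm:binary}
Let $1\le p<r$. For almost every $A\in\cR$ with $|A|<1$,
\begin{equation*}
    \Lbin(A,N)=\Big(2-\frac pr\Big)N+O(\log N).
\end{equation*}
The same holds on a dense set of computable matrices in $\{A\in\cR:|A|<1\}$.
\end{theorem}

The approximation is again a product of two factors. The saving comes from the freedom to choose the basis of the row space (for $m\ge n$). By a lattice argument of the kind used for rational approximation of subspaces \cite{Schmidt,Saxce}, integer vectors with about $(1-p/r)N$ bits already determine a typical row space to accuracy $2^{-N}$. For exceptional matrices there is no such saving.

\begin{proposition}\label{prop:worst}
Every $A\in\cR$ with $|A|<1$ satisfies $\Lbin(A,N)\le2N+O(1)$. For $t=\sum_{k\ge1}2^{-k!}$ and the computable matrix
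\begin{equation*}
    A=\frac12\left(I_{p-1}\oplus\begin{pmatrix}1&t\\t&t^2\end{pmatrix}\right),
\end{equation*}
padded with zeros to size $m\times n$, we have $\limsup_{N\to\infty}\Lbin(A,N)/N=2$.
\end{proposition}

The next example is a rational version of logarithmic arithmetic \cite{KR}. It shows that Theorem \ref{thm:lower}(i) is sharp for $p=1$, and that additivity cannot be dropped from part (ii) in that case.

\begin{proposition}\label{prop:log}
There is a computable format $\cS$ such that $L_\cS(A,N)\le N+\log N+O(1)$ for every matrix $A$ of rank one with $|A|<1$.
\end{proposition}

\subsection{Consequences for the Pseudoinverse}

Could a weaker condition than equality of ranks allow shorter inputs? Not if the pseudoinverse of the stored matrix is to serve as the output.

\begin{corollary}\label{cor:pinv}
For every $A\in\cR$ there is $N_0\in\N$ such that, for every format $\cS$ and all sufficiently large $N$,
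\begin{equation*}
    L_\cS(A,N-N_0)\le L^\dagger_\cS(A,N)\le L_\cS(A,N+N_0).
\end{equation*}
Hence Theorems \ref{thm:lower} and \ref{thm:binary} and Propositions \ref{prop:worst} and \ref{prop:log} hold for $L^\dagger_\cS$, up to additive constants depending on $A$.
\end{corollary}

\begin{remark}
Our bounds concern matrices stored entry by entry, as in the representations of \cite{BFK}. They do not apply to a stored factorization, or to an ordinary representation accompanied by the integer $p$. From the latter, a Turing machine can search for nearby rational matrices of rank $p$ and then apply \cite[Theorem 11]{BFK}. So the rank costs $\lceil\log(r+1)\rceil$ bits when supplied separately, but a constant fraction of the word length when $2\le p<r$ and it is built into the entries.

This search also shows that the pseudoinverse is Borel-Turing computable on $\cR$, contrary to a comment in \cite{BFK}. On the other hand, entries that are zero or bounded away from zero do not suffice to produce a rank-preserving representation, as \cite[Proposition 17]{BFK} would require: the rank of $\left(\begin{smallmatrix}1&1\\1&1+s\end{smallmatrix}\right)$ jumps at $s=0$. None of our proofs relies on results of \cite{BFK}.
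\end{remark}

\section*{Appendix}

After transposing, we may assume $m\ge n=r$. Put $c:=n-p$ and $\eps:=2^{-N}$, so that
\begin{equation}\label{eq:exponents}
    pn\alpha=p(n+c)-c\qquad\text{and}\qquad pn\beta=p(n+c).
\end{equation}
We write $\ball(x,\lambda)$ for the closed ball in the norm $|\cdot|$. Linear and affine dimensions are taken over $\K$. A set is \emph{$\lambda$-separated} if its points have pairwise distances greater than $\lambda$. For a finite set $X$, let $\sep(X)$ be the largest size of an $\eps$-separated subset. Every point of $X$ is within $\eps$ of any such largest subset.

We use the coordinates
\begin{equation*}
    A=\begin{pmatrix}U&UY\end{pmatrix},\qquad U\in\K^{m\times p},\quad Y\in\K^{p\times c}.
\end{equation*}
An \emph{admissible cube} $\Omega$ is a closed axis-parallel cube with rational vertices in the real coordinates of $(U,Y)$, on which the top $p\times p$ block $U_0$ of $U$ is invertible and the first column of $U$ has no zero entry. We identify $(U,Y)$ with $A$. The countably many admissible cubes cover $\cR$ up to a null set, and every non-empty open subset of $\cR$ contains one.

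Fix such a cube and let $\Prob$ be normalized Lebesgue measure on it. The notation $f\lesssim g$ means $f\le Cg$ with $C$ independent of $N$. Throughout, $N$ is sufficiently large. We need two facts.
\begin{enumerate}[label=(F\arabic*)]
    \item Each entry $A_{ij}$ has a bounded density under $\Prob$. This is clear for $j\le p$. For $j>p$, fix all coordinates except $Y_{1,j-p}$. Then $A_{ij}$ is an affine function of that coordinate, and its slope $U_{i1}$ is bounded away from zero.
    \item On $\Omega$, the pair $(U,Y)$ is a Lipschitz function of $A$. Indeed, $U$ and $U_0Y$ are blocks of $A$, and $Y-Y'=U_0^{-1}\big((U_0Y-U_0'Y')-(U_0-U_0')Y'\big)$.
\end{enumerate}

\subsection*{Proof of Theorem \ref{thm:lower}}

\subsubsection*{Successive Minima of a Finite Set}

The number of lattice points in a ball is governed by the successive minima of the lattice. The following lemma is a substitute for arbitrary finite sets.

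\begin{lemma}\label{lm:minima}
Let $X\subset\K^n$ be a non-empty finite set of diameter at most $D$, where $D\ge1$, whose affine hull has dimension $k$. Let $\Lambda:=\{\eps,2\eps,4\eps,\dots\}\cap[\eps,2D]$. Then there are $\lambda_1\le\dots\le\lambda_k$ in $\Lambda$ and a non-empty subset $X'\subset X$ such that
\begin{enumerate}[label=(\alph*)]
    \item $\sep(X)\le(\#\Lambda)^k\,\#X'$;
    \item $\#X'\le C\prod_{j=1}^k\lambda_j^{-d}$, where $C$ depends only on $k$ and $D$;
    \item for every $x\in X'$ there are $y_j\in X\cap\ball(x,\lambda_j)$, $j=1,\dots,k$, such that the vectors $y_j-x$ are linearly independent.
\end{enumerate}
\end{lemma}

\begin{proof}
The case $k=0$ is trivial, so let $k\ge1$. For $x\in X$ and $1\le j\le k$, let $\lambda_j(x)$ be the least $\lambda\in\Lambda$ for which $X\cap\ball(x,\lambda)$ has affine dimension at least $j$. It exists because $\Lambda$ contains a number that is at least $D$. Split a largest $\eps$-separated subset of $X$ according to the tuple $(\lambda_1(x),\dots,\lambda_k(x))$. Let $X'$ be a largest class and $(\lambda_1,\dots,\lambda_k)$ its tuple. This gives (a). For (c), choose $y_j\in X\cap\ball(x,\lambda_j)$ outside the affine hull of $x,y_1,\dots,y_{j-1}$, successively for $j=1,\dots,k$.

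For (b), put $\lambda_{k+1}:=2D$ and
\begin{equation*}
    t_j:=\max_{x\in X'}\#\big(X'\cap\ball(x,\lambda_j/2)\big),\qquad j=1,\dots,k+1 .
\end{equation*}
Then $t_{k+1}=\#X'$. Moreover $t_1=1$. This follows from separation if $\lambda_1=\eps$, and from the minimality of $\lambda_1$ otherwise. We claim that
\begin{equation}\label{eq:step}
    t_{j+1}\le(3\lambda_{j+1}/\lambda_j)^{dj}\,t_j\qquad\text{for }j=1,\dots,k.
\end{equation}
We may assume $\lambda_{j+1}>\lambda_j$. For $x\in X'$, the set $X'\cap\ball(x,\lambda_{j+1}/2)$ then has affine dimension at most $j$. For $j=k$ this holds by hypothesis, and for $j<k$ it holds because $\lambda_{j+1}/2\in\Lambda$ and $\lambda_{j+1}$ is minimal. Comparing volumes inside its affine hull, a maximal $(\lambda_j/2)$-separated subset of this set has at most $(1+2\lambda_{j+1}/\lambda_j)^{dj}$ points. The balls of radius $\lambda_j/2$ around these points cover the set, and each contains at most $t_j$ points of $X'$. This proves \eqref{eq:step}. Multiplying over $j$ gives (b), since
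\begin{equation*}
    \prod_{j=1}^k(\lambda_{j+1}/\lambda_j)^{dj}=(2D)^{dk}\prod_{j=1}^k\lambda_j^{-d}.\qedhere
\end{equation*}
\end{proof}

\subsubsection*{The Measure of the Approximable Matrices}

For a finite set $S\subset\K$, let $E(S,N)$ be the set of $A\in\Omega$ for which some $B\in S^{m\times n}$ of rank $p$ satisfies $|A-B|<\eps$. It is relatively open in $\Omega$.

\begin{lemma}\label{lm:measure}
For all finite sets $S\subset\K$ and all large $N$,
\begin{enumerate}[label=(\roman*)]
    \item $\Prob(E(S,N))\lesssim N^{-2}+\big(N^4\,\eps^{d\alpha}\,\#S\big)^{pn}$,
    \item $\Prob(E(S,N))\lesssim N^{-2}+\big(N^4\,\eps^{d\beta}\,\#(S+S-S)\big)^{pn}$.
\end{enumerate}
The constants and the threshold for $N$ depend on $\Omega$, but not on $S$.
\end{lemma}

For large $N$, the top left $p\times p$ block of every such $B$ is invertible, so the first $n$ rows of $B$ still have rank $p$. Deleting the other rows of $U$ maps $\Omega$ onto an admissible cube for $n\times n$ matrices and preserves normalized measure. In the proof we may therefore assume $m=n$. Then $\Omega$ has real dimension $dp(n+c)$. Put $R:=1+\max_{A\in\Omega}|A|$.

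\begin{proof}[Proof of Lemma \ref{lm:measure}(i)]
\emph{Step 1: Removing the dense parts of $S$.}
Call $z\in\K$ \emph{crowded} if
\begin{equation*}
    \#(S\cap\ball(z,\lambda))>N^3\lambda^d\,\#S\qquad\text{for some }\lambda\in\{\eps,2\eps,4\eps,\dots,1\}.
\end{equation*}
For each $\lambda$, the integral of the left-hand side over $z$ is at most $\pi\lambda^d\#S$. By Markov's inequality, the crowded points have volume at most $\pi(N+1)/N^3$. By (F1), the probability that $A$ has a crowded entry is $\lesssim N^{-2}$.

Let $S^*$ consist of the elements of $S$ within $\eps$ of a point that is not crowded. If $A\in E(S,N)$ has no crowded entry, then $A\in E(S^*,N)$. It remains to bound $\Prob(E(S^*,N))$.

If $z$ is not crowded, then $\#(S\cap\ball(z,\lambda))\le N^3(2\lambda)^d\#S$ for every real $\lambda\ge\eps$. A ball of radius $\lambda\ge\eps$ that meets $S^*$ lies in $\ball(z,3\lambda)$ for such a $z$. Hence, with $Q:=36N^3\#S$,
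\begin{equation}\label{eq:spread}
    \#(S^*\cap\ball(w,\lambda))\le Q\lambda^d\qquad\text{for all }w\in\K\text{ and }\lambda\ge\eps .
\end{equation}

\emph{Step 2: Freezing the first column.}
Fix a value $a\in\K^n$ of the first column of $U$, which is also the first column of $A$. Define
\begin{equation*}
    Z:=\big\{x/x_1:\ x\in(S^*)^n,\ |x|\le R,\ |x_1-a_i|<\eps\text{ for some }i\big\}\subset\{1\}\times\K^{n-1}.
\end{equation*}
The $a_i$ are bounded away from zero on $\Omega$, so $Z$ is bounded uniformly in $a$, $S$ and $N$.

Let $z\in Z$ and $\lambda\ge\eps$, and consider the vectors $x$ above with $|x/x_1-z|\le\lambda$. By \eqref{eq:spread} there are at most $nQ\eps^d$ choices of $x_1$. Given $x_1$, every other coordinate $x_j$ lies in $S^*\cap\ball(x_1z_j,R\lambda)$. Therefore
\begin{equation}\label{eq:Zspread}
    \#(Z\cap\ball(z,\lambda))\lesssim Q^n\eps^d\lambda^{d(n-1)},\qquad\text{and in particular}\qquad\#Z\lesssim Q^n\eps^d .
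\end{equation}

\emph{Step 3: Counting flats.}
Let $\mathcal F$ be the set of affine subspaces of dimension $p-1$ spanned by points of $Z$. For $F\in\mathcal F$, apply Lemma \ref{lm:minima} to $Z\cap F$ with $k=p-1$ and a common bound $D$. Denote the resulting subset by $X'_F$ and the tuple by $\lambda(F)$. Since $\#\Lambda\lesssim N$, parts (a) and (b) give
\begin{equation}\label{eq:oneflat}
    \sep(Z\cap F)^n\lesssim N^{n(p-1)}\,\#X'_F\prod_{j=1}^{p-1}\lambda_j(F)^{-d(n-1)} .
\end{equation}
Fix $\lambda\in\Lambda^{p-1}$. Part (c) assigns to each pair $(F,x)$ with $\lambda(F)=\lambda$ and $x\in X'_F$ a tuple $(x,y_1,\dots,y_{p-1})\in Z^p$ with $|y_j-x|\le\lambda_j$. The tuple spans $F$, so the assignment is injective. By \eqref{eq:Zspread},
\begin{equation*}
    \sum_{F:\,\lambda(F)=\lambda}\#X'_F\lesssim(Q^n\eps^d)^p\prod_{j=1}^{p-1}\lambda_j^{d(n-1)} .
\end{equation*}
The powers of $\lambda_j$ cancel against those in \eqref{eq:oneflat}. Summing over $\lambda$ yields
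\begin{equation}\label{eq:allflats}
    \sum_{F\in\mathcal F}\sep(Z\cap F)^n\lesssim N^{(n+1)(p-1)}Q^{pn}\eps^{dp}\le(NQ)^{pn}\eps^{dp}.
\end{equation}

\emph{Step 4: From flats to measure.}
For each $F\in\mathcal F$, fix a largest $\eps$-separated subset $Z_F$ of $Z\cap F$. Let $A\in E(S^*,N)$ have first column $a$, and let $b_1,\dots,b_n$ be the rows of a corresponding matrix $B$. The points $b_i/b_{i1}$ lie in $Z$. Since $\rank B=p$, they span some $F\in\mathcal F$. Choose $z_i\in Z_F$ within $\eps$ of $b_i/b_{i1}$. Then the $i$-th row of $A$ is within $O(\eps)$ of $a_iz_i$.

By (F2), the slice of $E(S^*,N)$ with first column $a$ is thus covered by at most $\sum_F\sep(Z\cap F)^n$ sets of diameter $O(\eps)$. The slice lies in a coordinate space of real dimension $d(p(n+c)-n)$. By \eqref{eq:allflats} and \eqref{eq:exponents}, its volume in that space is
\begin{equation*}
    \lesssim(NQ)^{pn}\,\eps^{d(p(n+c)-n+p)}=(NQ\,\eps^{d\alpha})^{pn}.
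\end{equation*}
All constants are uniform in $a$. Integrating over $a$ proves (i).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:measure}(ii)]
We may assume $\Prob(E(S,N))>N^{-2}$. We may also assume $0\in S$, since adjoining $0$ increases $\tau:=\#(S+S-S)$ at most sixfold.

We first bound the number of small differences. By (F1), the $\eps$-neighborhood of $S$ has volume $\gtrsim N^{-2}$. For $\lambda\ge\eps$, let $S_0$ be a maximal $2\lambda$-separated subset of $S$. The balls of radius $3\lambda$ around $S_0$ cover this neighborhood, so $\#S_0\gtrsim N^{-2}\lambda^{-d}$. The translates of $(S-S)\cap\ball(0,\lambda)$ by the elements of $S_0$ are disjoint subsets of $S+S-S$. Hence
\begin{equation}\label{eq:differences}
    \#\big((S-S)\cap\ball(0,\lambda)\big)\lesssim N^2\tau\lambda^d\qquad\text{for all }\lambda\ge\eps .
\end{equation}

Let $X:=\{x\in S^n:|x|\le R\}$, and let $W$ range over the linear subspaces of dimension $p$ spanned by elements of $X$. Since $0\in X$, the affine hull of $X\cap W$ is $W$. Lemma \ref{lm:minima} with $k=p$ gives a tuple $\lambda\in\Lambda^p$ with
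\begin{equation*}
    \sep(X\cap W)\lesssim N^p\prod_{j=1}^p\lambda_j^{-d},
\end{equation*}
together with a basis of $W$ whose $j$-th vector has all its coordinates in $(S-S)\cap\ball(0,\lambda_j)$. By \eqref{eq:differences}, the number of subspaces with a given tuple is $\lesssim\prod_{j=1}^p(N^2\tau\lambda_j^d)^n$. The powers of $\lambda_j$ cancel again, and
\begin{equation*}
    \sum_W\sep(X\cap W)^n\lesssim N^{p}\,N^{pn}\,(N^2\tau)^{pn}\le(N^4\tau)^{pn}.
\end{equation*}

If $A\in E(S,N)$, the row space of a corresponding $B$ is one of the subspaces $W$. Every row of $A$ is then within $2\eps$ of a fixed largest $\eps$-separated subset of $X\cap W$. By (F2), the set $E(S,N)$ is covered by $\lesssim(N^4\tau)^{pn}$ sets of diameter $O(\eps)$. Each has volume $\lesssim\eps^{dp(n+c)}=\eps^{d\beta pn}$, which proves (ii).
\end{proof}

\subsubsection*{Computable Matrices}

To pass from almost all matrices to computable ones, we use a constructive Borel-Cantelli lemma in the spirit of \cite{GHR}. We include the short proof for our setting.

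\begin{lemma}\label{lm:BC}
Let $E_N$ be relatively open subsets of $\Omega$ with $\Prob(E_N)\lesssim N^{-2}$. Suppose that a description of $E_N$ as a semialgebraic set over $\Q$ can be computed from $N$. Then some computable point of $\Omega$ lies in only finitely many $E_N$.
\end{lemma}

\begin{proof}
For a rational subcube $K\subset\Omega$, the number $\vol(E_N\cap K)$ is computable uniformly in $N$ and $K$. Indeed, its inner and outer grid approximations can be found by Tarski's decision procedure, and they have the same limit because the boundary of a semialgebraic set is null. Choose $N_1$ with $\sum_{N\ge N_1}\Prob(E_N)<1$ and put
\begin{equation*}
    \varphi(K):=\sum_{N\ge N_1}\frac{\vol(E_N\cap K)}{\vol(K)} .
\end{equation*}
The bound on $\Prob(E_N)$ controls the tail, so $\varphi(K)$ is computable uniformly in $K$.

We have $\varphi(\Omega)<1$. If $\varphi(K)<1$, then by averaging one of the cubes obtained by halving all sides of $K$ also satisfies this inequality, and we can find it by evaluating $\varphi$ with increasing precision. The resulting nested cubes shrink to a computable point. If this point belonged to some $E_N$ with $N\ge N_1$, then one of the cubes would lie inside $E_N$ and satisfy $\varphi\ge1$, a contradiction.
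\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\gamma=\alpha$ in case (i) and $\gamma=\beta$ in case (ii). Put
\begin{equation*}
    L(N):=\lfloor\gamma N-5\log N\rfloor\qquad\text{and}\qquad E_N:=E(S_{L(N)},N).
\end{equation*}
Since $\eps^{d\gamma}2^{dL(N)}\le N^{-5}$ and $pn\ge2$, Lemma \ref{lm:measure} gives $\Prob(E_N)\lesssim N^{-2}$. By the Borel-Cantelli lemma, almost every $A\in\Omega$ lies outside $E_N$ for all large $N$. As the sets $S_L$ are nested, this means $L_\cS(A,N)\ge L(N)+1$, which is the claimed bound. Taking the union over all admissible cubes proves the almost-everywhere statements.

If $\cS$ is computable, the sets $E_N$ satisfy the hypotheses of Lemma \ref{lm:BC}. Every admissible cube then contains a computable matrix that obeys the bound, and these matrices are dense in $\cR$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:binary}}

\begin{proof}
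The binary format is additive, so Theorem \ref{thm:lower}(ii) gives the lower bound. For the upper bound, fix an admissible cube on which $|A|<1$, with arbitrary $m\ge n$. Put $\mu:=\eps^{-c/n}$ and consider the lattice of row vectors
\begin{equation*}
    \Gamma:=\big\{\big(x,\ \eps^{-1}(y-xY)\big):\ x\in\cO^p,\ y\in\cO^c\big\}\subset\K^n=\R^{dn}.
\end{equation*}
Its covolume is $\eps^{-dc}=\mu^{dn}$.

\emph{Step 1: Short vectors are rare.}
Let $G_N\subset\Omega$ be the event that $\Gamma$ contains a non-zero vector of norm less than $\mu/N$. Such a vector has $x\neq0$, because $\mu/N<\eps^{-1}$. There are $\lesssim(\mu/N)^{dp}$ possible vectors $x$.

Fix one of them, an index $k$ with $|x_k|\ge1$, and all rows of $Y$ except the $k$-th. The $c$ coordinates of $xY$ are then independent. Each is uniform on an interval or square of volume $\gtrsim|x_k|^d$, and $\lesssim|x_k|^d$ points of $\cO$ lie within distance one of this set. Hence $xY$ is within $\eps\mu/N$ of $\cO^c$ with probability $\lesssim(\eps\mu/N)^{dc}$. Altogether,
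\begin{equation*}
    \Prob(G_N)\lesssim\eps^{dc}(\mu/N)^{dn}=N^{-dn}\le N^{-2}.
\end{equation*}

\emph{Step 2: A short integer basis.}
Let $A\notin G_N$. By Minkowski's second theorem \cite{Cassels}, the product of the $dn$ successive minima of $\Gamma$ is $\lesssim\mu^{dn}$. All of them are at least $\mu/N$, so all are $\lesssim\mu N^{dn}$. Consequently, every point of $\K^n$ is within $\rho:=C\mu N^{dn}$ of $\Gamma$, for a suitable constant $C$.

For $j=1,\dots,p$, choose a lattice vector within $\rho$ of $(2p\rho\,e_j,0)$. Stacking the corresponding $x$ and $y$ gives $V_1\in\cO^{p\times p}$ and $V_2\in\cO^{p\times c}$ with
\begin{equation*}
    |V_1-2p\rho I_p|\le\rho\qquad\text{and}\qquad|V_2-V_1Y|\le\eps\rho .
\end{equation*}
The least singular value of $V_1$ is at least $p\rho$. Thus $|V_1^{-1}|\le1/\rho$, and also $|V_1|,|V_2|\lesssim\rho$.

\emph{Step 3: Rounding the coefficients.}
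Let $L:=\lceil\log(\rho/\eps)\rceil=\beta N+O(\log N)$. Choose $T\in\cO^{m\times p}$ with $|T-2^LUV_1^{-1}|\le1$, and set $B:=2^{-L}T\begin{pmatrix}V_1&V_2\end{pmatrix}$. Then
\begin{equation*}
    B-A=\big(2^{-L}T-UV_1^{-1}\big)\begin{pmatrix}V_1&V_2\end{pmatrix}+UV_1^{-1}\begin{pmatrix}0&V_2-V_1Y\end{pmatrix},
\end{equation*}
so $|B-A|\lesssim2^{-L}\rho+\eps\lesssim\eps$. The matrix $B$ has entries in $2^{-L}\cO$ and rank at most $p$. For large $N$, its rank equals $p$ and $|B|<1$. Hence there is a constant $N_0$ such that
\begin{equation*}
    \Lbin(A,N-N_0)\le\beta N+O(\log N)\qquad\text{whenever }A\notin G_N .
\end{equation*}

By the Borel-Cantelli lemma, this proves the upper bound almost everywhere. The sets $G_N$ are relatively open and have computable semialgebraic descriptions, since only finitely many pairs $(x,y)$ of computably bounded size are relevant and $\mu^n$ is an integer. Applying Lemma \ref{lm:BC} to $E_N\cup G_N$, with $E_N$ from the proof of Theorem \ref{thm:lower}(ii), gives a computable matrix in $\Omega$ that satisfies both bounds.
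\end{proof}

\subsection*{Proof of Proposition \ref{prop:worst}}

\begin{proof}
Write $A=UV$ with $U\in\K^{m\times p}$ and $V\in\K^{p\times n}$. Round both factors to $2^{-k}\cO$ with $k=N+O(1)$. The product has entries in $2^{-2k}\cO$ and is within $2^{-N}$ of $A$. For large $N$, it has rank $p$ and entries of modulus less than one. This gives the upper bound.

For the example, put $t_k:=\sum_{j\le k}2^{-j!}$ and $\delta:=t-t_k$, so that $2^{-(k+1)!}\le\delta\le2\cdot2^{-(k+1)!}$. Let $N:=(k+1)!+k$. Then $\eps=o(\delta)$ as $k\to\infty$. Suppose that $B$ has rank $p$, entries in $2^{-L}\cO$, and $|B-A|<\eps$.

Take the leading $(p+1)\times(p+1)$ block of $2B$. Subtract $t_k$ times row $p$ from row $p+1$, and then do the same with the columns. The result is a singular matrix
\begin{equation*}
    \begin{pmatrix}P&u\\v^T&w\end{pmatrix}\qquad\text{within $8\eps$ of}\qquad I_{p-1}\oplus\begin{pmatrix}1&\delta\\\delta&\delta^2\end{pmatrix},
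\end{equation*}
where $P$ has size $p\times p$ and all entries lie in $2^{-L-2\cdot k!}\cO$. Thus $P=I_p+o(1)$, and both $u$ and $v$ equal $\delta(e_p+o(1))$. Singularity forces
\begin{equation*}
    w=v^TP^{-1}u=\delta^2(1+o(1)).
\end{equation*}
For large $k$ we get $0<|w|\le2\delta^2$, and hence $2^{-L-2\cdot k!}\le2\delta^2$. It follows that
\begin{equation*}
    L\ge2(k+1)!-2\cdot k!-3=(2-o(1))N.\qedhere
\end{equation*}
\end{proof}

\subsection*{Proof of Proposition \ref{prop:log}}

\begin{proof}
For $k\ge1$, let $\omega_k:=-1$ if $\K=\R$ and $\omega_k:=(2^k+i)/(2^k-i)$ if $\K=\C$. In the second case, $|\omega_k|=1$ and the argument of $\omega_k$ lies in $[2^{-k},2^{1-k}]$. Put
\begin{equation*}
    H_k:=\big\{(1-2^{-k})^j\,\omega_k^\ell:\ 0\le j\le k2^k,\ 0\le\ell\le7\cdot2^k\big\}.
\end{equation*}
The moduli decrease from $1$ to below $2^{-k}$ in steps of at most $2^{-k}$. Hence every $z\in\K$ with $|z|\le1$ is within $O(2^{-k})$ of $H_k$. Since exponents add under multiplication, the product set $H_kH_k$ has $O(k2^{dk})$ elements. Therefore
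\begin{equation*}
    S_L:=\bigcup_{k+\log k\le L}H_kH_k
\end{equation*}
defines a computable format.

A matrix of rank one with $|A|<1$ can be written as $uv^T$ with $|u|,|v|\le1$. Round the entries of $u$ and $v$ to $H_k$ with $k=N+O(1)$. The product has rank one, has entries in $H_kH_k$, and is within $2^{-N}$ of $A$.
\end{proof}

\subsection*{Proof of Corollary \ref{cor:pinv}}

\begin{proof}
For a factorization into matrices $U\in\K^{m\times p}$ and $V\in\K^{p\times n}$ of rank $p$, we have
\begin{equation*}
    (UV)^\dagger=V^H(VV^H)^{-1}(U^HU)^{-1}U^H .
\end{equation*}
So the pseudoinverse is smooth, and thus locally Lipschitz, on the manifold of matrices of rank $p$. This gives the second inequality.

For the first, let $|B-A|\le1$ and $|B^\dagger-A^\dagger|<\eps$. The non-zero singular values of $B^\dagger$ are at least $1/(\sqrt{mn}\,(|A|+1))$. By Weyl's inequality, the singular values of $B^\dagger$ differ from those of $A^\dagger$ by at most $\sqrt{mn}\,\eps$. For large $N$, exactly $p$ of them are therefore non-zero, so $\rank B=p$. Local Lipschitz continuity at $A^\dagger$ now gives
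\begin{equation*}
    |B-A|=|(B^\dagger)^\dagger-(A^\dagger)^\dagger|\lesssim\eps,
\end{equation*}
with a constant depending only on $A$.
\end{proof}

\end{document}
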